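\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\pq{\mathscr{P}}
\def\tr{\mathcal{T}}
\def\lan{\langle}
\def\ran{\rangle}
\def\ul{\underline{\lambda}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\defi}{def}

\begin{document}
\title{Comparison of semi-Markov kernels in games with incomplete information on one side}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} We ask when one semi-Markov kernel is at least as good as another for the informed player in every discounted zero-sum game with incomplete information on one side. All sets are finite, actions are observed, and the discount rate is fixed. First, we treat controlled kernels on the same states and actions, with at least two actions per player. The comparison holds exactly when the second discounted kernel arises from the first by making some decision epochs void, where the probability that an epoch takes effect is a product of one factor for each player. Games with two types detect this order. Second, we treat kernels that do not depend on the actions, on possibly different state spaces. We give an exact formula for the largest difference of the normalized values over all payoffs in $[0,1]$, in terms of nonanticipating embeddings of the epochs of one process in the history tree of the other. Here games with three types detect the order, and a five-state example shows that games with two types do not. Finally, we apply these results to the identification of kernels and to the classical repeated games.

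\vskip 0.1in\noindent{\bf Key Words.} semi-Markov games, incomplete information, comparison of kernels, deficiency, uniformization

\vskip 0.1in\noindent{\bf MSC 2020 Subject Classification.} Primary: 91A27, 91A15; secondary: 91A20, 62B15, 90C40

\section{Introduction}

In the repeated games of Aumann and Maschler \cite{AM95}, the informed player reveals his information by using it. What the information is worth therefore depends on how soon his opponent can react. The classical expression of this fact is that the value decreases when the number of stages or the patience of the players increases, see Sorin \cite[Chapter 3]{S02} and Mertens, Sorin \& Zamir \cite[Chapter V]{MSZ15}. Chen, Guo \& Liao \cite{CGL21} introduced a model in which the decision epochs are generated by a semi-Markov kernel, so that reaction times are random and may be influenced by both players. For a fixed kernel, they proved the existence of the value and an optimality equation.

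With complete information, much of the timing in a semi-Markov model is irrelevant. The data transformation of Schweitzer \cite{S71} and the uniformization of Lippman \cite{L75} change the decision epochs of a control problem without changing its value. Neyman \cite{N13} and Sorin \& Vigeral \cite{SV16} obtained related invariance properties for stochastic games. With incomplete information, Neyman \& Sorin \cite{NS10} gave a recursive formula and asymptotic results for public uncertain duration processes. Cardaliaguet et al. \cite{CRRV16} and Sorin \cite{S18} studied the limit as the stage duration vanishes.

Comparisons that hold for all payoffs go back to Blackwell \cite{B53}, and their quantitative form to Le Cam \cite{LC64}. P\k{e}ski \cite{P08} and Gensbittel, P\k{e}ski \& Renault \cite{GPR22} found the corresponding order and distance for information structures in zero-sum games. Lehrer \& Rosenberg \cite{LR10} compared the initial information in repeated games. Greenshtein \cite{G96} and Renou \& Venel \cite{RV24} compared flows of signals for a single decision maker. These works vary the signals and keep the timing fixed.

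This paper varies the timing and keeps the signals fixed. We ask: \emph{when is one semi-Markov kernel at least as good as another for the informed player, whatever the types, the prior and the payoffs?} We have not found this question in the literature, even for deterministic stage weights. The form of our statements and the use of a minimax argument follow \cite{LC64,GPR22}. The new difficulty is that the uninformed player learns only what his opponent chooses to reveal, so the constraints have to be imposed through the payoffs.

Our main results are the following. 1) Consider two controlled kernels on the same states and actions, with at least two actions per player. They give the same values in all games with complete information if and only if they differ, at each state, by a matrix of factors of rank one. Incomplete information orders such kernels: one is worse for the informed player in every game if and only if all its factors are at most one (Theorem \ref{thm-control}). Two types suffice to detect this. 2) For kernels that do not depend on the actions, which we call clocks, the state spaces may differ. We compute the largest difference of the normalized values over all games with payoffs in $[0,1]$ (Theorem \ref{thm-def}), and we characterize the resulting order (Theorem \ref{thm-order}). 3) The order on clocks is detected by three types, and this number cannot be lowered (Theorem \ref{thm-two}). 4) As consequences, the values determine a state of a clock up to lumping, and an irreducible clock has sharp bounds in terms of discounted repeated games. We also find when one finite or geometric sequence of stage weights is better than another in every repeated game. Kernels that depend on the actions and have different state spaces are not treated.

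The paper is organized as follows. Section 2 recalls the model and its optimality equation. Section 3 compares controlled kernels. Section 4 proves the formula for clocks. Section 5 characterizes their order and determines the number of types needed. Section 6 contains the applications.

\section{The game model and preliminaries}

{\bf Terminologies and notations.} For a finite set $E$, let $\pq(E)$ be the set of probability vectors on $E$, and let $\delta_e$ be the unit mass at $e$. For $q\in\RR_+^E$ put $\|q\|=\sum_e q_e$. The value of a matrix game is denoted by $\val$. Primed symbols refer to the second of two kernels. By Kuhn's theorem, a player may randomize over pure policies at the outset, and a policy need only be tested against pure policies.

We use the model of \cite{CGL21}. The sets $K$ of types, $S$ of states and $A,B$ of actions are finite. A type $k$ is drawn from $p\in\pq(K)$ and told to Player 1 only. At each decision epoch the players choose actions $a,b$ simultaneously, knowing the current state $i$ and all earlier states and actions. The probability that the next epoch occurs within time $t$, at state $j$, is $Q(t,j|i,a,b)$. Sojourn times are positive and finite. Until the next epoch, Player 2 pays Player 1 at the rate $c(k,i,a,b)\in\RR$. Payoffs are discounted at a fixed rate $\alpha>0$. Put
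\[
M(j|i,a,b)=\int_0^\infty e^{-\alpha t}Q(\mathrm{d}t,j|i,a,b),\qquad \lambda(i,a,b)=1-\sum_j M(j|i,a,b),
\]
and $\ul=\min\lambda>0$.

Conditioning on successive epochs shows that $\alpha$ times the expected discounted payoff equals the expected payoff of the following \emph{stopped game}. After $(a,b)$ is played at $i$, the game stops with probability $\lambda(i,a,b)$, and Player 1 then receives $c(k,i,a,b)$. It moves to state $j$ with probability $M(j|i,a,b)$. We denote the last epoch by $\zeta\geq0$ and the value by $v(p,i)$. Thus $v$ is $\alpha$ times the value in \cite{CGL21}.

We call any nonnegative array $M$ with $\lambda>0$ a \emph{discounted kernel}. If $\lambda<1$ everywhere, it comes from a semi-Markov kernel with sojourn times $-\alpha^{-1}\log(1-\lambda)$. We also allow $\lambda=1$, so as to include finitely repeated games.

Extend $v(\cdot,i)$ to $\RR_+^K$ by positive homogeneity. A \emph{splitting} of $p$ is a family $(p_a)_{a\in A}$ in $\RR_+^K$ with sum $p$. Here $p_a(k)$ is the probability that the type is $k$ and the action is $a$. For $u$ continuous and positively homogeneous in its first variable, define
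\begin{align*}
F^u_{ab}(q,i)&=\lambda(i,a,b)\lan q,c(\cdot,i,a,b)\ran+\sum_jM(j|i,a,b)\,u(q,j),\\
Tu(p,i)&=\max_{(p_a)}\,\min_{b}\,\sum_aF^u_{ab}(p_a,i),
\end{align*}
where the maximum is over splittings of $p$.

\begin{lem}\label{lem-oe}
The value exists. Each $v(\cdot,i)$ is continuous and concave, hence superadditive, and
\begin{equation}\label{oe}
v(p,i)=Tv(p,i)=\min_{y\in\pq(B)}\max_{(p_a)}\sum_{a,b}y_bF^v_{ab}(p_a,i).
\end{equation}
\end{lem}

This restates \cite[Theorems 3.1 and 3.4, Lemmas 3.5 and 3.6]{CGL21}, whose regularity assumption is automatic here. It is also a case of the recursive formula in \cite[Chapter IV]{MSZ15}. The case $\lambda=1$ follows by continuity in $M$. By duplicating actions, the lemma extends to action sets that depend on the state.

The operator $T$ is monotone, and it is a contraction of modulus $1-\ul$ for the supremum norm on $\pq(K)\times S$. Hence $v$ is its only fixed point, and $Tu\leq u$ implies $v\leq u$.

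\section{The comparison of controlled kernels}

In this section $M$ and $M'$ are discounted kernels on the same sets $S,A,B$, with $|A|\geq2$ and $|B|\geq2$. We write $M'\leq_rM$ if $v'(p,i)\leq v(p,i)$ for all $K$ with $|K|\leq r$ and all $c,p,i$. We allow $r=\infty$, which means all finite $K$. Consider the relation
\begin{equation}\label{rank}
\delta_{ij}-M'(j|i,a,b)=\beta(i,a)\gamma(i,b)\,\big(\delta_{ij}-M(j|i,a,b)\big)\quad\text{for all }i,j,a,b.
\end{equation}

\begin{thm}\label{thm-control}
\begin{itemize}
\item[\rm(a)] $M'\leq_1M$ if and only if \eqref{rank} holds for some positive functions $\beta,\gamma$. In that case $v'=v$ whenever $|K|=1$.
\item[\rm(b)] The relations $M'\leq_2M$ and $M'\leq_\infty M$ are equivalent. They hold if and only if \eqref{rank} holds for some $\beta,\gamma$ with values in $(0,1]$.
\end{itemize}
\end{thm}

In (b), an epoch of $M'$ acts as an epoch of $M$ with probability $\beta(i,a)\gamma(i,b)$. Otherwise it is void: the actions are observed, but no time passes and the state does not change.

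The proof is given after two lemmas, which reduce the necessity to $2\times2$ games with one state.

\begin{lem}\label{lem-restrict}
Let $A_i\subseteq A$ and $B_i\subseteq B$ be nonempty for each $i$. If $M'\leq_rM$, then $v'\leq v$ also holds in all games with at most $r$ types in which only the actions in $A_i$ and $B_i$ are allowed at $i$.
\end{lem}

\begin{proof}
Let $|c|\leq c^*$ on the allowed pairs, and put $L=2c^*/\min(\ul,\ul')$. Extend $c$ by $-L$ when only $a$ is forbidden, by $L$ when only $b$ is forbidden, and by $0$ when both are. We show that the extended game has the same value as the restricted game, for either kernel.

Let $u$ be the restricted value, so that $|u(q,j)|\leq c^*\|q\|$. Then $|F^u_{ab}(q,i)|\leq c^*\|q\|$ on allowed pairs. Moreover $F^u_{ab}(q,i)\leq-c^*\|q\|$ if only $a$ is forbidden, and $F^u_{ab}(q,i)\geq c^*\|q\|$ if only $b$ is forbidden. An optimal restricted splitting therefore gives $Tu\geq u$. Conversely, in any splitting, move the mass of the forbidden actions to one allowed action. By these bounds and superadditivity, this does not decrease $\sum_aF^u_{ab}(p_a,i)$ for $b\in B_i$. Hence $Tu\leq u$.
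\end{proof}

A kernel with one state is determined by its matrix of stopping probabilities, and we identify the two.

\begin{lem}\label{lem-one}
Suppose that $M'\leq_rM$ and that, for some positive function $\theta$,
\begin{equation}\label{theta}
\delta_{ij}-M'(j|i,a,b)=\theta(i,a,b)\big(\delta_{ij}-M(j|i,a,b)\big)\quad\text{for all }i,j,a,b.
\end{equation}
Fix $i$, $a_1\neq a_2$ and $b_1\neq b_2$, and put $\theta_{st}=\theta(i,a_s,b_t)$. Then there are $\eta,\eta'\in(0,1]^{2\times2}$ with $\eta'_{st}=\theta_{st}\eta_{st}$ and $\eta'\leq_r\eta$.
\end{lem}

\begin{proof}
Allow the four pairs $(a_s,b_t)$ at $i$. At every other state allow a single pair, with payoff $0$. Let $h_j$ be the probability of reaching $i$ from $j$ before stopping. It is the unique solution of $h_i=1$ and $\sum_l(\delta_{jl}-M(l|j))h_l=0$ for $j\neq i$. By \eqref{theta}, $h$ is the same for both kernels. Put
\[
\eta_{st}=1-\sum_jM(j|i,a_s,b_t)h_j\in(0,1],
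\]
and define $\eta'$ likewise. Then \eqref{theta} gives $\eta'_{st}=\theta_{st}\eta_{st}$ and $\lambda'=\theta\lambda$.

Given $2\times2$ payoff matrices $(\tilde c^{\,k})_{k\in K}$, set $c(k,i,a_s,b_t)=\tilde c^{\,k}_{st}\,\eta_{st}/\lambda(i,a_s,b_t)$. This payoff is unchanged if $\eta,\lambda$ are replaced by $\eta',\lambda'$. If $u$ is the value for $(\eta,\tilde c)$, then $(q,j)\mapsto h_ju(q)$ solves the restricted optimality equation for $M$. The same holds with primes. Now apply Lemma \ref{lem-restrict} at the state $i$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm-control}.}
\underline{Step 1, sufficiency in (a).} For one type, \eqref{oe} says that at each $i$ the matrix
\[
\Big[\lambda(i,a,b)c(i,a,b)-\sum_j\big(\delta_{ij}-M(j|i,a,b)\big)v(j)\Big]_{a,b}
\]
has value zero. Passing to $M'$ multiplies its rows and columns by positive numbers, which keeps the value zero. Hence $T'v=v$ and $v'=v$.

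\underline{Step 2, sufficiency in (b).} Fix $p$ and $i$, let $y$ attain the minimum in \eqref{oe}, and put
\[
H(q)=\max_{(q_a)}\sum_{a,b}y_bF^v_{ab}(q_a,i),
\]
the maximum being over splittings of $q$. The function $H$ is superadditive and $H(p)=v(p,i)$. For every $q$ and $a$, we have $H(q)\geq v(q,i)$ and $H(q)\geq\sum_by_bF^v_{ab}(q,i)$.

Let $y'_b=\tau y_b/\gamma(i,b)$, where $\tau\in(0,1]$ is the normalizing constant. By \eqref{rank},
\[
\sum_by'_bF'^{\,v}_{ab}(q,i)=\tau\beta(i,a)\sum_by_bF^v_{ab}(q,i)+\big(1-\tau\beta(i,a)\big)v(q,i)\leq H(q).
\]
Hence $T'v(p,i)\leq\max_{(p_a)}\sum_aH(p_a)\leq H(p)=v(p,i)$, and so $v'\leq v$.

\underline{Step 3, necessity in (a).} Allow only one pair $(a,b)$ at every state. Then $v=(I-M)^{-1}\Lambda c$, where $M=M(\cdot|\cdot,a,b)$ and $\Lambda$ is the diagonal matrix of the $\lambda(i,a,b)$. Lemma \ref{lem-restrict}, applied to $c$ and $-c$, gives $(I-M')^{-1}\Lambda'=(I-M)^{-1}\Lambda$. Taking inverses gives \eqref{theta} with $\theta=\lambda'/\lambda$.

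Now use Lemma \ref{lem-one} with $\tilde c_{st}=\pm(-1)^{s+t}/\eta_{st}$. The value for $\eta$ is the zero of the strictly decreasing function $x\mapsto\val[\eta_{st}(\tilde c_{st}-x)]$, so it equals $0$. The value for $\eta'$ has the sign of
\[
\val\big[\pm(-1)^{s+t}\theta_{st}\big]=\pm\frac{\theta_{11}\theta_{22}-\theta_{12}\theta_{21}}{\theta_{11}+\theta_{12}+\theta_{21}+\theta_{22}}.
\]
This is nonpositive for both signs, so every $2\times2$ minor of $\theta(i,\cdot,\cdot)$ vanishes. This proves \eqref{rank}.

\underline{Step 4, necessity in (b).} Assume $M'\leq_2M$. By Step 3, \eqref{rank} holds, and we may normalize $\max_a\beta(i,a)=1$. It remains to prove $\theta\leq1$. Suppose that $\theta_{11}>1$ in Lemma \ref{lem-one}. Take two equally likely types, $L=2/\eta'_{22}$, and
\[
\tilde c^{\,1}=\begin{pmatrix}-L/\eta_{11}&0\\0&L\end{pmatrix},\qquad
\tilde c^{\,2}=\begin{pmatrix}1/\eta_{11}-1&-1\\0&-1\end{pmatrix}.
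\]

Under $\eta$, let Player 2 play column 1 until row 1 has been played once, and column 2 afterwards. Payoffs are zero before row 1 is played. From that epoch on, type 1 expects at most $-L+(1-\eta_{11})L\leq0$, and type 2 expects $(1-\eta_{11})-(1-\eta_{11})=0$. So the value is at most $0$.

Under $\eta'$, let type 1 always play row 2 and type 2 always play row 1. If Player 2 starts with column 1, type 1 gets at least $0$, and type 2 gets at least
\[
\eta'_{11}(1/\eta_{11}-1)-(1-\eta'_{11})=\theta_{11}-1>0.
\]
If he starts with column 2, type 1 gets at least $\eta'_{22}L=2$ and type 2 at least $-1$. So the value is positive, which contradicts $\eta'\leq_2\eta$. \qed

\begin{cor}\label{cor-id}
If $v=v'$ in all games with two types, then $M=M'$. If this holds for all $\alpha$ in an open interval, then $Q=Q'$.
\end{cor}

\begin{proof}
Theorem \ref{thm-control} gives \eqref{theta} with $\theta\leq1$ and $1/\theta\leq1$. The second claim follows from the uniqueness of Laplace transforms.
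\end{proof}

For example, suppose the sojourn times are exponential with rates $q(i,a,b)$. Uniformization at a rate $\bar q\geq\max q$ gives \eqref{theta} with $\theta=(\alpha+q)/(\alpha+\bar q)$. Suppose that at each state $q$ depends on the action of at most one player. Then uniformization preserves all values with complete information and never helps the informed player. Unless $q\equiv\bar q$, it strictly hurts him in some game with two types. If instead some matrix $\alpha+q(i,\cdot,\cdot)$ has rank greater than one, then uniformization can favor either player, even with complete information.

\section{The deficiency of uncontrolled kernels}

From now on the kernels do not depend on the actions, and their state spaces may differ. Fix a finite set $E$ of labels, which describe the part of the state that affects payoffs.

A \emph{clock} is a tuple $C=(S,M,\ell,m)$. Here $M=(M_{ij})$ is a nonnegative matrix with $\lambda_i=1-\sum_jM_{ij}>0$, the map $\ell:S\to E$ assigns labels, and $m\in\pq(S)$ is the law of the initial state. We write $X_0,\dots,X_\zeta$ for the stopped chain of states, which both players observe.

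A \emph{game} $\Gamma$ consists of arbitrary finite sets $K,A,B$, a prior $p$, and payoffs $c(k,e,a,b)$ with $e\in E$. It is played with $C$ by taking $e=\ell(i)$ at state $i$. For $\nu\in\RR_+^S$ put $v(q,\nu)=\sum_i\nu_iv(q,i)$, and let $v_C(\Gamma)=v(p,m)$. If there is only one label, the clock affects nothing but the timing. Equation \eqref{oe} now reads
\begin{equation}\label{oe2}
v(p,i)=\max_{(p_a)}\Big\{\lambda_i\,g_{\ell(i)}\big((p_a)\big)+\sum_a\sum_jM_{ij}v(p_a,j)\Big\},
\end{equation}
where $g_e((p_a))=\min_b\sum_a\lan p_a,c(\cdot,e,a,b)\ran$. For two clocks, define the \emph{deficiency}
\[
\defi(C',C)=\sup\big\{v_{C'}(\Gamma)-v_C(\Gamma):\ 0\leq c\leq1\big\}.
\]

To compute it, we need the history tree of $C'$. Let $\tr$ be the set of sequences $x=(j_0,\dots,j_n)$ in $S'$ for which
\[
W(x):=m'_{j_0}M'_{j_0j_1}\cdots M'_{j_{n-1}j_n}>0.
\]
Put $w(x)=W(x)\lambda'_{j_n}$ and $\ell(x)=\ell'(j_n)$. Then $w$ is the law of the stopped chain of $C'$. Write $x\prec y$ if $x$ is a proper initial segment of $y$, and let $x^-$ be $x$ without its last term. The empty sequence is denoted by $*$, so that $*\prec x$ for all $x\in\tr$.

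\begin{defn}
A \emph{pure schedule} is a map $\xi$ from the nonempty finite sequences in $S$ to $\tr\cup\{*\}$ with two properties.
\begin{itemize}
\item[(i)] If $\xi(i_0,\dots,i_n)=x\in\tr$, then $\ell(x)=\ell(i_n)$.
\item[(ii)] If $h\prec h'$ and $\xi(h),\xi(h')\in\tr$, then $\xi(h)\prec\xi(h')$.
\end{itemize}
A \emph{schedule} is a random pure schedule, independent of the chain of $C$. We put $\xi_n=\xi(X_0,\dots,X_n)$ and $w^\xi(x)=\PP(\xi_\zeta=x)$ for $x\in\tr$.
\end{defn}

Thus at each epoch of $C$, a schedule either passes (the value $*$) or picks a history of $C'$ that strictly extends all earlier picks. It may skip epochs of $C'$ and may choose among branches, but it cannot foresee the future of $C$. The main result of this section is the following formula.

\begin{thm}\label{thm-def}
For any two clocks,
\[
\defi(C',C)=\min_\xi\sum_{x\in\tr}\big(w(x)-w^\xi(x)\big)^+,
\]
where the minimum is over all schedules.
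\end{thm}

We first put the right-hand side in dual form. Let $\Phi$ be the set of functions $\phi:\tr\to[0,1]$ with finite support, and put $J(\phi)=\sup_\xi\lan w^\xi,\phi\ran$.

\begin{lem}\label{lem-dual}
The minimum in Theorem \ref{thm-def} is attained and equals $\sup_{\phi\in\Phi}\{\lan w,\phi\ran-J(\phi)\}$.
\end{lem}

\begin{proof}
Regard $\tr\cup\{*\}$ as the one-point compactification of the discrete set $\tr$. A violation of (i) or (ii) is witnessed by one or two values in $\tr$, so it is an open condition. The pure schedules therefore form a compact metrizable space in the product topology, and schedules are the Borel probability measures on it. On this space $\xi\mapsto w^\xi(x)$ is continuous, by dominated convergence. Hence the vectors $w^\xi$ form a compact convex subset of $\RR^{\tr}$.

Now $\sum_x(w(x)-w^\xi(x))^+=\sup_{\phi\in\Phi}\lan w-w^\xi,\phi\ran$. This is lower semicontinuous in $w^\xi$, so the minimum is attained. Sion's minimax theorem \cite{S58} exchanges the minimum and the supremum.
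\end{proof}

\noindent{\bf Proof of Theorem \ref{thm-def}.}
\underline{Step 1, the upper bound.} Fix a game with $0\leq c\leq1$. We first spread optimal play for $C'$ over the whole tree, using the recursion of \cite[Section 4]{CGL21}. Put $q(*,\emptyset)=p$. For $x\in\tr$ and each string $\mathbf a$ of actions of the same length as $x^-$, let $(q(x,\mathbf aa))_{a\in A}$ be a splitting of $q(x^-,\mathbf a)$ that is optimal in \eqref{oe2} for $C'$ at the last state of $x$. Put
\[
G(x)=\sum_{\mathbf a}g_{\ell(x)}\big((q(x,\mathbf aa))_{a}\big)\in[0,1].
\]
Iterating \eqref{oe2} gives $v_{C'}(\Gamma)=\sum_xw(x)G(x)$.

Let $\kappa$ be the type. Player 1 privately draws an action $a_x$ for every $x\in\tr$, in order of increasing length. Given $\kappa=k$ and the string $\mathbf a$ drawn at the proper initial segments of $x$, he takes $a_x=a$ with probability $q_k(x,\mathbf aa)/q_k(x^-,\mathbf a)$. The probability that $\kappa=k$ and $(a_y)_{y\preceq x}=\mathbf aa$ is then $q_k(x,\mathbf aa)$. By the definition of $g$,
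\begin{equation}\label{G}
\EE\,c(\kappa,\ell(x),a_x,b)\geq G(x)\quad\text{whenever $b$ is a function of }(a_y)_{y\prec x}.
\end{equation}

With the clock $C$, Player 1 runs a schedule $\xi$ independently of these draws. He plays $a_{\xi_n}$ at epoch $n$, or a fixed action if $\xi_n=*$. Fix a pure policy of Player 2. Condition on $\xi$ and on the stopped chain, which are independent of $\kappa$ and $(a_x)$. If $\xi_\zeta=x\in\tr$, then by (ii) the last action of Player 2 is a function of $(a_y)_{y\prec x}$. By (i) and \eqref{G}, the conditional expected payoff is at least $G(x)$. If $\xi_\zeta=*$, it is at least $0$. Hence $v_C(\Gamma)\geq\sum_xw^\xi(x)G(x)$, and
\[
v_{C'}(\Gamma)-v_C(\Gamma)\leq\sum_x\big(w(x)-w^\xi(x)\big)^+.
\]

\underline{Step 2, the lower bound.} Fix $\phi\in\Phi$. Let $\tr_0$ be the set of all $x\in\tr$ up to some length, chosen so that $\tr_0$ contains the support of $\phi$. Fix integers $N<L$. We build a game in which each node carries a secret that can be used only once.

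The type $k$ is uniform on $K=\{1,\dots,L\}^{\tr_0}$. Player 1 chooses a pair $(x,\hat k)\in\tr_0\times K$. Player 2 chooses a set $b\subseteq K$ with at most $N$ elements. Call the move \emph{valid} at the label $e$ if
\begin{itemize}
\item $\ell(x)=e$;
\item $\hat k_y=k_y$ for every $y\in\tr_0$ with $x\not\prec y$;
\item no element of $b$ has $x$-coordinate equal to $k_x$.
\end{itemize}
The payoff is $\phi(x)$ for a valid move and $0$ otherwise.

With $C'$, when the history of states is $x\in\tr_0$, let Player 1 play $(x,\hat k)$, where $\hat k_y=1$ if $x\prec y$ and $\hat k_y=k_y$ otherwise. His earlier actions are independent of $k_x$. So the move is valid with probability at least $1-N/L$, and
\[
v_{C'}(\Gamma)\geq(1-N/L)\lan w,\phi\ran.
\]

With $C$, at each epoch $n<N$, let Player 2 play the set of all $\hat k$ announced so far. Fix a type and a pure policy of Player 1. Suppose that a valid move at $x$ is followed, before epoch $N$, by a valid move at $y$. Then $x\prec y$, since otherwise $k_y$ was announced at the first of these moves. So the nodes of the valid moves before epoch $N$ define a pure schedule, and
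\[
v_C(\Gamma)\leq J(\phi)+\PP(\zeta\geq N).
\]

Letting $L\to\infty$ and then $N\to\infty$ gives $\defi(C',C)\geq\lan w,\phi\ran-J(\phi)$. Lemma \ref{lem-dual} completes the proof. \qed

\section{The order on clocks and the number of types}

Write $C'\leq_rC$ if $v_{C'}(\Gamma)\leq v_C(\Gamma)$ for all games with at most $r$ types. The games in the last proof have many types. In this section we show that three are enough to detect $\leq_\infty$, and that two are not. We also give a one-step criterion for this order.

In the next definition, sums of sets are Minkowski sums. Terms with coefficient zero are omitted, and the empty sum is $\{0\}$.

\begin{defn}
A family of possibly empty sets $R_j\subseteq\pq(S)$, $j\in S'$, is a \emph{simulation} if for every $j$ and $\nu\in R_j$ there is a row vector $f$, supported on $\{i:\ell(i)=\ell'(j)\}$, such that
\begin{equation}\label{sim}
0\leq f\leq\nu,\qquad\lan f,\lambda\ran=\lambda'_j,\qquad\nu-f+fM\in\sum_{l\in S'}M'_{jl}R_l.
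\end{equation}
\end{defn}

The part $f$ of the mass $\nu$ spends one epoch of $C$ on the current epoch of $C'$, while the part $\nu-f$ skips it.

\begin{thm}\label{thm-order}
For any two clocks, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $C'\leq_\infty C$;
\item[\rm(b)] $C'\leq_3C$;
\item[\rm(c)] some schedule satisfies $w^\xi=w$;
\item[\rm(d)] some simulation satisfies $m\in\sum_jm'_jR_j$.
\end{itemize}
If $\tr$ is totally ordered, they are also equivalent to $C'\leq_2C$.
\end{thm}

For example, suppose that a label-preserving map $\pi:S\to S'$ sends the law of the stopped chain of $C$ to that of $C'$. Then $\xi_n=(\pi(X_0),\dots,\pi(X_n))$ satisfies (c). In this sense, additional public information about a clock never hurts the informed player.

We prove two lemmas before the theorem.

\begin{lem}\label{lem-sim}
If $(R_j)$ is a simulation and $\nu\in R_j$, then $v'(p,j)\leq v(p,\nu)$ in every game.
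\end{lem}

\begin{proof}
Fix the payoffs. Let $D$ be the supremum of $v'(p,j)-v(p,\nu)$ over $p\in\pq(K)$, $j\in S'$ and $\nu\in R_j$. It is finite; suppose that it is positive. Given $p,j,\nu$, take $f$ from \eqref{sim} and an optimal splitting for $v'(p,j)$, and put $g=g_{\ell'(j)}((p_a))$. Then
\begin{align*}
v'(p,j)&=\lambda'_jg+\sum_a\sum_lM'_{jl}v'(p_a,l)\\
&\leq\lan f,\lambda\ran g+\sum_av(p_a,\nu-f+fM)+(1-\lambda'_j)D\\
&=\sum_if_i\Big[\lambda_ig+\sum_a\sum_hM_{ih}v(p_a,h)\Big]+\sum_av(p_a,\nu-f)+(1-\lambda'_j)D\\
&\leq v(p,f)+v(p,\nu-f)+(1-\ul')D.
\end{align*}
The last line uses \eqref{oe2} and superadditivity. Hence $D\leq(1-\ul')D$, a contradiction.
\end{proof}

The next lemma rests on the standard fact that a finite forest has order dimension at most two, in the sense of Dushnik \& Miller \cite{DM41}. One type collects the rewards $\phi$, and each of the other two enforces one linear order.

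\begin{lem}\label{lem-three}
If $C'\leq_3C$, then $\lan w,\phi\ran\leq J(\phi)$ for all $\phi\in\Phi$. If $\tr$ is totally ordered, the same conclusion follows from $C'\leq_2C$.
\end{lem}

\begin{proof}
Take $\tr_0$ as in the proof of Theorem \ref{thm-def}, and order $S'$ linearly. Let $r_1(x)\geq1$ be the rank of $x$ in the dictionary order on $\tr_0$. Let $r_2(x)\geq1$ be its rank when the order of $S'$ is reversed. Put $r_1(*)=r_2(*)=0$. Both ranks increase strictly along $\prec$, and they order incomparable nodes oppositely. Hence
\begin{equation}\label{dim}
b\not\preceq y\quad\Longrightarrow\quad r_s(b)\geq r_s(y)+1\ \text{ for some }s\in\{1,2\}.
\end{equation}

Fix $L>1$. Put $z_s(x)=L^{r_s(x)-1}$ for $x\in\tr_0$, and $z_s(*)=0$. Take three equally likely types $0,1,2$ and $A=B=\tr_0\cup\{*\}$. Define
\[
c(0,e,a,b)=\begin{cases}\phi(a),&b\prec a\text{ and }\ell(a)=e,\\0,&\text{otherwise,}\end{cases}\qquad
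c(s,e,a,b)=z_s(b)-\frac{z_s(a)}{\ul}\quad(s=1,2),
\]
where $\ul$ belongs to the clock $C$.

With $C$, Player 2 starts with $b=*$. His next action is $b^+=a$ if Player 1 has just played some $a\succ b$, and $b^+=b$ otherwise. Under any pure policy of type $0$, the moves with $b\prec a$ and the correct label define a pure schedule. So type $0$ gets at most $J(\phi)$. For $s=1,2$, both cases of the update satisfy
\[
\lambda_i\,c(s,e,a,b)+(1-\lambda_i)z_s(b^+)\leq z_s(b).
\]
By iteration, type $s$ gets at most $z_s(*)=0$. Thus $3v_C(\Gamma)\leq J(\phi)$.

With $C'$, suppose that the history of states is $x\in\tr_0$. Type $0$ plays $x$. Type $s$ plays $x$ if $U\leq L^{-r_s(x)}$ and $*$ otherwise, where $U$ is uniform on $[0,1]$ and is drawn once at the outset. Outside $\tr_0$ all types play $*$, and their payoffs are nonnegative.

Fix a pure policy of Player 2, and condition on the stopped chain being $x\in\tr_0$. The term $-z_s(a)/\ul$ has expectation $-1/(L\ul)$ for type $s$. All other terms are nonnegative. Let $b$ be the action of Player 2 at $x$ when all earlier actions of Player 1 were those of type $0$. Type $s$ produces these actions with probability $L^{-r_s(x^-)}$.

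If $b\prec x$, type $0$ receives $\phi(x)$. Otherwise $b\not\preceq x^-$. By \eqref{dim}, the term $z_s(b)$ then contributes at least $L^{-r_s(x^-)}L^{r_s(b)-1}\geq1\geq\phi(x)$ for some $s$. Therefore
\[
3v_{C'}(\Gamma)\geq\lan w,\phi\ran-\frac{2}{L\ul}.
\]
Letting $L\to\infty$ proves the first claim. If $\tr$ is totally ordered, \eqref{dim} always holds with $s=1$, and type $2$ can be omitted.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm-order}.}
Clearly (a) implies (b), and (d) implies (a) by Lemma \ref{lem-sim}. Assume (b), or assume $C'\leq_2C$ with $\tr$ totally ordered. Lemmas \ref{lem-three} and \ref{lem-dual} give a schedule with $w^\xi\geq w$. Since $w$ has mass one, $w^\xi=w$. This is (c).

Now assume (c). Then $\PP(\xi_\zeta=*)=0$. Every epoch that is reached has conditional probability at least $\ul$ of being the last, so the schedule almost surely never passes. For $x\in\tr$, let $\tau_x$ be the first $n\leq\zeta$ with $\xi_n\succeq x$, and $\tau_x=\infty$ if there is none. Put
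\[
\nu^x_i=\PP(\tau_x<\infty,\ X_{\tau_x}=i),\qquad f^x_i=\PP(\tau_x<\infty,\ X_{\tau_x}=i,\ \xi_{\tau_x}=x).
\]
Then $0\leq f^x\leq\nu^x$, and $f^x$ is supported on the states with label $\ell(x)$. Moreover,
\[
\|\nu^x\|=\PP(\xi_\zeta\succeq x)=W(x),\qquad\lan f^x,\lambda\ran=\PP(\xi_\zeta=x)=w(x).
\]
The first pick that strictly extends $x$ occurs at $\tau_x$ if $\xi_{\tau_x}\neq x$. It occurs at $\tau_x+1$ if $\xi_{\tau_x}=x$ and the chain does not stop. This pick equals or extends exactly one child of $x$. Hence
\[
\sum_{y:\,y^-=x}\nu^y=\nu^x-f^x+f^xM,\qquad\sum_{y:\,y^-=*}\nu^y=m.
\]
So the sets $R_j=\{\nu^x/W(x):x\in\tr\text{ ends in }j\}$ satisfy (d). \qed

\medskip
Unlike in Theorem \ref{thm-control}, the third type cannot be dispensed with.

\begin{thm}\label{thm-two}
Let $C$ and $C'$ have one label, the state space $\{1,\dots,5\}$, and the common matrix whose nonzero entries are
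\[
M_{11}=\tfrac34,\quad M_{21}=\tfrac12,\quad M_{31}=\tfrac14,\quad M_{41}=\tfrac12,\quad M_{43}=\tfrac14,\quad M_{52}=\tfrac34.
\]
Let $m=(\delta_2+4\delta_4)/5$ and $m'=(29\delta_1+\delta_5)/30$. Then $C'\leq_2C$ holds, but $C'\leq_3C$ does not.
\end{thm}

\begin{proof}
We have $\lambda=(\frac14,\frac12,\frac34,\frac14,\frac14)$, so both clocks come from semi-Markov kernels.

\underline{Step 1, three types.} Suppose that (d) of Theorem \ref{thm-order} holds. Then $R_5$ contains some $\nu$ supported on $\{2,4\}$. The corresponding $f$ is nonzero, and $\nu-f+fM=\frac34\nu^*$ for some $\nu^*\in R_2$. Applying \eqref{sim} to $\nu^*$ gives $\lan\nu^*,\lambda\ran\geq\frac12$. But $\lambda_2,\lambda_4\leq\frac12$, so
\[
\big\lan\nu-f+fM,\ \lambda-\tfrac12\mathbf1\big\ran\leq-\frac{f_2}{8}-\frac{f_4}{16}<0.
\]
This is a contradiction.

\underline{Step 2, preparation for two types.} Identify $\pq(K)$ with $[0,1]$ and write $v_i=v(\cdot,i)$. We must prove
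\begin{equation}\label{ineq}
v_5+29v_1\leq6v_2+24v_4.
\end{equation}
A splitting of $p$ gives a stage term $g$ and a finitely supported law $\mu$ of the posterior, with mean $p$. Write $\mu(u)=\int u\,\mathrm d\mu$. By \eqref{oe2},
\begin{gather*}
v_i(p)=\max\{\lambda_ig+(1-\lambda_i)\mu(v_1)\}\quad(i=1,2,3),\\
v_4(p)=\max\{\tfrac14g+\tfrac12\mu(v_1)+\tfrac14\mu(v_3)\},\qquad v_5(p)=\max\{\tfrac14g+\tfrac34\mu(v_2)\}.
\end{gather*}
Using an optimal splitting for $v_2$ in the equations for $v_1$ and $v_3$ gives
\begin{equation}\label{psi}
\Psi:=2v_2-v_1\leq v_3.
\end{equation}
Let $\mu_1$ come from an optimal splitting for $v_1(p)$. Using this splitting in the other equations gives
\begin{equation}\label{gaps}
v_2(p)-v_1(p)\geq v_1(p)-\mu_1(v_1),\qquad v_4(p)-v_1(p)\geq\tfrac14\mu_1(v_3-v_1).
\end{equation}
By concavity, the first inequality shows that $v_1\leq v_2$ everywhere. With \eqref{psi}, we obtain $v_1\leq v_2\leq v_3$.

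At $p=0$ and $p=1$ all five values agree. Fix $p\in(0,1)$. Adding a constant depending on the type to $c$ adds the same affine function to every $v_i$, and this does not affect \eqref{ineq}. So we may assume that $v_1\leq0$ and $v_1(p)=0$. Put
\[
\Delta=v_2(p)+4v_4(p),\qquad Y=v_3-2v_1.
\]
Then $Y\geq v_3$ and $Y\geq-v_1\geq0$. By \eqref{gaps}, we have $0\leq v_2(p)\leq\Delta$ and $\mu_1(Y)\leq\Delta$.

\underline{Step 3, a one-dimensional estimate.} We claim that
\begin{equation}\label{claim}
\mu(\Psi)\leq18\Delta\quad\text{for every law $\mu$ with mean $p$.}
\end{equation}
If $v_3(p)\leq10\Delta$, this follows from \eqref{psi} and the concavity of $v_3$. Assume that $v_3(p)>10\Delta$.

The law $\mu_1$ is a mixture of laws with mean $p$, each carried by at most two points. One of them gives $Y$ an expectation at most $\Delta$. It is not $\delta_p$, because $Y(p)=v_3(p)>\Delta$. Choose an affine coordinate $t$ in which $p$ is $0$ and the two points are $-1$ and $r\geq1$. Their masses are at least $\frac12$ and $\frac1{2r}$. Hence
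\[
Y(-1)\leq2\Delta,\qquad Y(r)\leq2r\Delta.
\]
By concavity, $v_1(t)\geq-2\Delta|t|$ on $[-1,r]$. In particular $v_2(\pm1)\geq-2\Delta$. Since $v_2(0)\leq\Delta$, concavity gives $v_2(t)\leq(1+3|t|)\Delta$. Therefore
\[
\Psi(t)\leq(2+8|t|)\Delta\qquad(-1\leq t\leq r).
\]
Outside this interval we use \eqref{psi} and the concavity of $v_3$, together with $v_3\leq Y$ and $v_3(0)>10\Delta$:
\begin{align*}
\Psi(t)&\leq\frac tr\,v_3(r)\leq2t\Delta&&(t\geq r),\\
\Psi(t)&\leq v_3(-1)+(t+1)\big(v_3(0)-v_3(-1)\big)\leq(10+8t)\Delta&&(t\leq-1).
\end{align*}
In all three ranges $\Psi(t)\leq(18+8t)\Delta$. This proves \eqref{claim}.

\underline{Step 4, proof of \eqref{ineq}.} Take an optimal splitting for $v_5(p)$. The equation for $v_2$ gives $g\leq2v_2(p)-\mu(v_1)$. Hence
\[
4v_5(p)=g+3\mu(v_2)\leq2v_2(p)+\mu(v_2)+\mu(\Psi)\leq3v_2(p)+18\Delta\leq21\Delta.
\]
So $v_5(p)\leq6\Delta$, which is \eqref{ineq} at $p$.
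\end{proof}

\section{Applications to identification and to repeated games}

With one type and one label, all clocks give the same values. Our first application shows that three types lose only the redundancy in the state space. Call an equivalence relation on $S$ a \emph{lumping} if equivalent states $i,j$ have the same label and satisfy $\sum_{l\in D}M_{il}=\sum_{l\in D}M_{jl}$ for every class $D$. This is the notion of Kemeny \& Snell \cite{KS60} and Larsen \& Skou \cite{LS91}, applied to the discounted matrix. Different clocks can be compared by taking their disjoint union.

\begin{cor}
Write $i\sim j$ if $v(\cdot,i)=v(\cdot,j)$ in all games with at most three types. Then $\sim$ is the coarsest lumping.
\end{cor}

\begin{proof}
The operator $T$ preserves functions that are constant on the classes of a lumping. So every lumping refines $\sim$. It remains to show that $\sim$ is a lumping.

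Let $R_j$ be the set of $\nu\in\pq(S)$ such that $v(\cdot,j)\leq v(\cdot,\nu)$ in all games. By Theorem \ref{thm-order} and Lemma \ref{lem-sim}, $(R_j)$ is a simulation. Let $N_i$ be the expectation of $\zeta+1$ when $X_0=i$, so that $N=\mathbf1+MN$. A schedule with $w^\xi=w$ never passes, so $\xi_\zeta$ has length at least $\zeta+1$. Hence $\lan\nu,N\ran\leq N_j$ for all $\nu\in R_j$.

Let $i\sim j$. Then $\delta_i\in R_j$ and $\delta_j\in R_i$ by Theorem \ref{thm-order}, so $N_i=N_j$. Apply \eqref{sim} to $\delta_i\in R_j$. We get $f=t\delta_i$ with $0<t\leq1$, so $\ell(i)=\ell(j)$, and
\[
(1-t)\delta_i+tM_{i\,\cdot}=\sum_lM_{jl}\nu^l,\qquad\nu^l\in R_l.
\]
Pairing with $N$ gives $N_i-t\leq N_j-1$, so $t=1$.

Fix any game and put $u=v(p,\cdot)$. Since $u_l\leq\lan\nu^l,u\ran$, Jensen's inequality gives
\[
\sum_lM_{jl}e^{u_l}\leq\sum_lM_{jl}\lan\nu^l,e^u\ran=\sum_lM_{il}e^{u_l}.
\]
By symmetry in $i$ and $j$, equality holds. So $u$ equals $u_l$ on the support of $\nu^l$ whenever $M_{jl}>0$. As $\nu^l$ does not depend on the game, it is carried by the class of $l$. The identity $M_{i\,\cdot}=\sum_lM_{jl}\nu^l$ now shows that $\sim$ is a lumping.
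\end{proof}

For the rest of the paper there is one label. For $s\in(0,1]$, let $u_s$ be the value of the discounted repeated game with stage weights $s(1-s)^{n-1}$, $n\geq1$. It corresponds to the clock with one state and $\lambda=s$.

\begin{cor}
Let $C$ be a clock whose matrix $M$ is irreducible, with spectral radius $\rho$.
\begin{itemize}
\item[\rm(a)] $v_C\leq u_s$ in all games if and only if $s\geq\max_i\lambda_i$.
\item[\rm(b)] There is an initial law $m$ for which $u_s\leq v_C$ in all games if and only if $s\leq1-\rho$. In that case the normalized left Perron vector of $M$ is such a law.
\end{itemize}
\end{cor}

\begin{proof}
(a) Apply Theorem \ref{thm-order}(d), with the one-state clock as the better one. Each $R_j$ is empty or a single point, and irreducibility forces all of them to be nonempty. Condition \eqref{sim} then says $\lambda_j/s\leq1$.

(b) If $mM=\rho m$, then $\lan m,\lambda\ran=1-\rho$. For $s\leq1-\rho$, the vector $f=sm/(1-\rho)$ satisfies $f\leq m$, $\lan f,\lambda\ran=s$ and $m-f+fM=(1-s)m$. So $\{m\}$ is a simulation. Conversely, a schedule with $w^\xi=w$ never passes, which gives $mM^n\mathbf1=\PP(\zeta\geq n)\leq(1-s)^n$ for all $n$. By irreducibility, $\rho\leq1-s$.
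\end{proof}

Finally, let $\omega=(\omega_1,\omega_2,\dots)$ be a finite or geometric sequence of positive stage weights with sum one. Let $u_\omega$ be the value of the repeated game with these weights, and let $\bar u_n$ be the value for $n$ equal weights.

\begin{cor}
\begin{itemize}
\item[\rm(a)] $u_{\omega'}\leq u_\omega$ holds in all games if and only if it holds in all games with two types. This happens exactly when there are random positive integers $n_1<n_2<\cdots$, one for each term of $\omega$, such that
\[
\omega'_n=\sum_j\omega_j\PP(n_j=n)\quad\text{for all }n.
\]
That is, $\omega'$ is an average of sequences obtained from $\omega$ by inserting zeros.
\item[\rm(b)] With suprema over all games with $0\leq c\leq1$,
\[
\sup(u_\omega-\bar u_n)=\sum_j\Big(\omega_j-\frac1n\Big)^+,\qquad\sup(\bar u_n-u_s)=(1-s)^n\quad\text{for }s\leq\frac1n.
\]
In particular, $u_\omega\leq\bar u_n$ in all games if and only if $\max_j\omega_j\leq1/n$.
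\end{itemize}
\end{cor}

\begin{proof}
A finite sequence $\omega$ is the clock that visits the states $1,2,\dots$ in turn, with $\lambda_j=\omega_j/\sum_{l\geq j}\omega_l$. A geometric sequence is a clock with one state. In both cases the history tree is totally ordered, and a schedule that never passes is a random increasing sequence. So (a) follows from Theorem \ref{thm-order}.

For (b) we use Theorem \ref{thm-def}. Every schedule of the $n$-stage clock has $w^\xi(j)\leq1/n$. Conversely, lay half-open intervals of lengths $\min(\omega_j,1/n)$ end to end from $0$, and let $U$ be uniform on $[0,1/n)$. At epoch $t=0,\dots,n-1$, pick the index of the interval containing $U+t/n$, and pass if there is none. The picks increase strictly, and $w^\xi(j)=\min(\omega_j,1/n)$. This proves the first formula.

A pure schedule from the discounted clock into the $n$-stage tree makes at most $n$ picks. Hence $\sum_jw^\xi(j)\leq1-(1-s)^n$, and the deficiency is at least $(1-s)^n$. When $s\leq1/n$, picking the nodes $1,\dots,n$ at the first $n$ epochs attains this bound.
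\end{proof}

Part (a) contains the classical monotonicity of $\bar u_n$ and $u_s$. Part (b) gives the sharp bounds $0\leq\bar u_n-u_{1/n}\leq(1-1/n)^n$ for payoffs in $[0,1]$.

\end{document}
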